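\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Rs}{\mathcal R}
\newcommand{\I}{\mathbf 1}
\newcommand{\wk}{\stackrel{w}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{~\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{Asymptotic bivariate extreme with a stopping index:\\ a necessary and sufficient condition for convergence\\ in every sequential sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential experiments and in quality control the sample size is decided by the data. It is then not independent of the observations, and after scaling it often has no limit in probability, so the classical random index theorems do not apply. Let the sizes $\nu_n$ be stopping times of a given filtration, and let $\nu_n/n$ converge weakly to a positive random variable (rv). For a parent distribution function (df) in a max-domain of attraction, we find a necessary and sufficient condition for the bivariate extremes to converge in every i.i.d.\ sample observed along the filtration, auxiliary randomization being allowed. The condition involves only the jumps of the martingales $E(e^{-\theta\nu_n/n}\mid\F_k)$. It is the same for nonrandom and random normalization, and under it the limits are those of the independent case. In the same sense, it is necessary and sufficient for nonrandomly scaled sums attracted to a non-normal stable law. For sums with finite variance we obtain a different exact condition, and neither condition implies the other. When the stopping times and the sample are both allowed to vary, we determine all limit laws of the maximum and the minimum, and of the two largest observations. Examples are given, including two stopping rules with the same exponential limit of which only one preserves the limit laws of the extremes.
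\end{abstract}

\section{Introduction}
Let $X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) rv's with df $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$ of them. The upper extremes have non-degenerate limits under the normalizing constants $a_n>0$, $b_n$ exactly when
\[
n\bigl(1-F(a_nx+b_n)\bigr)\to\kappa(x)\quad\text{for all }x, \tag{$i$}
\]
where $e^{-\kappa}$ is an extreme value df. The function $\kappa$ has a continuous, strictly decreasing inverse on $(0,\infty)$, and $(i)$ is equivalent to
\[
\frac{F^{-1}(1-y/n)-b_n}{a_n}\to\kappa^{-1}(y),\quad\text{locally uniformly in }y>0 \tag{1.1}
\]
(see de Haan and Ferreira, 2006, Section 1.1). When the sample size is a positive integer-valued rv $\nu_n$, the usual assumption is
\[
T_n:=\frac{\nu_n}{n}\wk T,\qquad P(0<T<\infty)=1. \tag{$ii$}
\]
We denote the df of $T$ by $H$. The limit df's of the random extremes are known to be $H$-mixtures of the classical ones in two cases:
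\begin{enumerate}
\item The size is independent of the sample (Berman, 1962; Barakat, 1997).
\item The dependence is arbitrary, but $T_n$ converges in probability (Barndorff-Nielsen, 1964; Galambos, 1987, Chapter 6). The analogue for sums is due to Anscombe (1952), R\'enyi (1960) and Blum et al.\ (1963).
\end{enumerate}
Abd Elgawad et al.\ (2017) studied both cases for bivariate extreme generalized order statistics. They gave necessary and sufficient conditions in the first case, and only a sufficient condition in the second.

The most common dependent sizes are stopping times, and basic ones belong to neither case. Two examples are the run length of a control chart and the exit time of a centred random walk. Durrett and Resnick (1977) and Silvestrov and Teugels (1998) obtained limits for dependent sizes from the joint convergence of the size and the whole process, which then has to be verified for the sample at hand. Renewal stopping was treated by Silvestrov and Teugels (2004) and by Basrak and \v{S}poljari\'c (2015). Among converse results, Aldous (1978) fixed the class of indices and found the exact condition on the statistics, and Krajka and Rychlik (1993) studied random sums by means of measures of dependence between $\sigma$-fields. We know of no earlier description of the stopping rules which preserve the limit laws.

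The purpose of this paper is to give that description. As in the second case above, the hypothesis concerns the index alone, here with its filtration, and the conclusion concerns all samples. Under $(i)$ and $(ii)$, Theorem 2.1 shows that there are only two possibilities. If the condition $(J)$ below holds, the extremes of every sequential sample behave as if the size were independent. If it fails, there is a sequential sample whose extremes have no limit at all. This applies to the upper-upper (u-u) pairs of any fixed ranks and, under the analogue of $(i)$ for the lower tail, to the lower-lower (l-l) and lower-upper (l-u) pairs. Theorem 2.2 determines all limit laws that stopping can produce, subject to $(ii)$, for the maximum and the minimum and for the two largest observations. Theorems 2.3 and 2.4 give the exact conditions for sums with finite variance and for sums attracted to a non-normal stable law.

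The sufficiency proofs use Lindeberg's replacement method. Behind them is the familiar independence of the Gaussian and Poisson parts of a limit (see, e.g., Kasahara and Watanabe, 1986). For necessity we tilt the observations in the direction of the martingale of the index, in a way which leaves them exactly i.i.d. Throughout, $\wk$ denotes convergence in distribution and $o_p(1)$ a term tending to zero in probability, as $n\to\infty$.

\section{Asymptotic random bivariate extreme under stopping}
\subsection{The random sample size is a stopping time}
Fix a filtration $(\F_k)_{k\ge0}$ for which every $\nu_n$ is a stopping time, and let $\F_\infty$ be the $\sigma$-field that it generates. To allow randomization, let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of $\F_\infty$, and put $\G_k=\F_k\vee\sigma(U_1,\dots,U_k)$.

A \emph{sequential sample} from $F$ is a sequence $(X_k)_{k\ge1}$ such that $X_k$ is $\G_k$-measurable, is independent of $\G_{k-1}$ and has df $F$. Such a sequence is i.i.d. For instance, if the filtration is generated by i.i.d.\ data vectors, then any measurement on the $k$th vector gives a sequential sample, whether or not the stopping rule uses it. We call $X^0_k=F^{-1}(U_k)$ the \emph{independent sample}.

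For $\operatorname{Re}\theta>0$ define
\[
\Delta_{n,k}(\theta)=E(e^{-\theta T_n}\mid\F_k)-E(e^{-\theta T_n}\mid\F_{k-1}).
\]
This is the change, at step $k$, in the forecast of the final size. It vanishes on $\{\nu_n<k\}$, and it is not altered if $\F_k$ is replaced by $\G_k$. For real $\theta$ we have $|\Delta_{n,k}(\theta)|\le1$ and $\sum_kE\Delta_{n,k}(\theta)^2\le1$. The normalized $r$th largest observations are
\[
Z_{r,n}=\frac{X_{\nu_n-r+1:\nu_n}-b_n}{a_n},\qquad
Z^*_{r,n}=\frac{X_{\nu_n-r+1:\nu_n}-b_{\nu_n}}{a_{\nu_n}}.
\]
Their values on $\{\nu_n<r\}$ are immaterial, by $(ii)$. Finally, $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma'_1<\Gamma'_2<\cdots$ are the points of two standard Poisson processes, independent of each other and of $T$.

\head{Theorem 2.1.} Assume $(i)$ and $(ii)$, and fix $1\le r<s$. Then the following three conditions are equivalent:
\[
\sum_{k\le Cn}E\min\Bigl\{\frac1n,\;P\bigl(|\Delta_{n,k}(\theta)|>\varepsilon\mid\F_{k-1}\bigr)\Bigr\}\to0\quad\text{for all }\theta,\varepsilon,C>0, \tag{$J$}
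\]
\[
(Z_{r,n},Z_{s,n})\ \text{converges in distribution for every sequential sample from }F, \tag{$iii$}
\]
\[
(Z^*_{r,n},Z^*_{s,n})\ \text{converges in distribution for every sequential sample from }F. \tag{$iv$}
\]
When they hold, the limits in $(iii)$ and $(iv)$ are, respectively,
\[
\bigl(\kappa^{-1}(\Gamma_r/T),\kappa^{-1}(\Gamma_s/T)\bigr)\quad\text{and}\quad
\bigl(\kappa^{-1}(\Gamma_r),\kappa^{-1}(\Gamma_s)\bigr).
\]
When $(J)$ fails, each of the univariate sequences $Z_{r,n}$ and $Z^*_{r,n}$ fails to converge for some sequential sample from $F$.

\head{Remark 2.1.} Condition $(J)$ allows the forecast to move by many small steps. It also allows large jumps, if they threaten only on a vanishing fraction of the steps. It forbids a large jump which has conditional probability at least of order $1/n$ on a positive fraction of the steps. The condition involves neither $F$ nor the ranks. Hence convergence of the maximum in every sequential sample from one df satisfying $(i)$ implies $(iii)$ and $(iv)$ for all such df's and all ranks. For one prescribed sample $(J)$ is only sufficient, since the extremes of $X^0$ always converge.

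\head{Remark 2.2.} An independent size can be taken $\F_0$-measurable, and then $\Delta_{n,k}=0$. If $T_n\to T$ in probability, then
\[
\sum_{k>K}E\Delta_{n,k}(\theta)^2\to v_K:=E\bigl(e^{-\theta T}-E(e^{-\theta T}\mid\F_K)\bigr)^2,
\]
and $v_K\to0$ as $K\to\infty$. The upper limit of the sum in $(J)$ is at most $v_K/\varepsilon^2$. So $(J)$ holds for stopping times in both classical cases. Examples 3.2 and 3.3 show that it is strictly weaker.

\medskip
We first reduce the problem to uniform samples. Adjoin further independent uniform rv's $U'_k$ to $\G_k$, and put
\[
V_k=1-F(X_k-)-U'_k\bigl(F(X_k)-F(X_k-)\bigr).
\]
Then $(V_k)$ is a sequential uniform sample and $X_k=F^{-1}(1-V_k)$ a.s. Conversely, the last formula turns any sequential uniform sample into one from $F$. Let $Y_{r,n}$ be the $r$th smallest of the values $nV_k$, $k\le\nu_n$, and let $Y'_{r,n}$ be the $r$th smallest of the values $n(1-V_k)$, $k\le\nu_n$. A missing value is taken to be $\infty$.

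On $\{n/C\le\nu_n\le Cn\}$ these rv's lie between their analogues for the sizes $\lfloor Cn\rfloor$ and $\lceil n/C\rceil$. By $(ii)$ they are therefore bounded away from $0$ and $\infty$ in probability, uniformly over all samples. Hence (1.1) gives
\[
Z_{r,n}=\kappa^{-1}(Y_{r,n})+o_p(1),\qquad Z^*_{r,n}=\kappa^{-1}(T_nY_{r,n})+o_p(1), \tag{2.1}
\]
and it is enough to study $Y_{r,n}$ and $T_nY_{r,n}$.

\head{Proof of the implications $(J)\Rightarrow(iii)$ and $(J)\Rightarrow(iv)$:} We need two lemmas.

\head{Lemma 2.1.} Let $(X_k)$ be a sequential sample, and let $g$ be a complex Borel function with $|g|\le1$ and $q=Eg(X_1)\ne0$. Let $\lambda>0$ and $z=\lambda-n\log q$. Then, for every integer $K\ge1$ and every constant $c$,
\[
\Bigl|E\Bigl(e^{-\lambda T_n}\prod_{k\le\nu_n}g(X_k)\Bigr)-Ee^{-zT_n}\Bigr|
\le2P(\nu_n>K)+|q|^{-K}\sum_{k\le K}E\bigl(|g(X_k)-c|\,|\Delta_{n,k}(z)|\bigr).
\]
{\bf Proof.} Put $D_k=e^{-\lambda T_n}q^{(\nu_n-k)^+}\prod_{i\le k\wedge\nu_n}g(X_i)$. Then $|D_k|\le1$ and $D_0=e^{-zT_n}$. On $\{\nu_n\le K\}$ the rv $D_K$ equals the integrand of the first expectation. Moreover,
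\[
D_k-D_{k-1}=A_{k-1}\,(g(X_k)-q)\,e^{-zT_n},\qquad A_{k-1}=\I\{\nu_n\ge k\}\,q^{-k}\prod_{i<k}g(X_i),
\]
and $A_{k-1}$ is $\G_{k-1}$-measurable. In taking expectations we may replace $e^{-zT_n}$ by its conditional expectation given $\G_k$, which is $E(e^{-zT_n}\mid\F_{k-1})+\Delta_{n,k}(z)$. Both $g(X_k)-q$ and $\Delta_{n,k}(z)$ have conditional mean zero given $\G_{k-1}$. Therefore
\[
E(D_k-D_{k-1})=E\bigl(A_{k-1}(g(X_k)-c)\Delta_{n,k}(z)\bigr).
\]
Summation over $k\le K$ proves the lemma.\done

\head{Lemma 2.2.} Assume $(J)$. Let $(X_k)$ be a sequential sample, let $P(X_1\in B_n)\le b/n$, and let $z_n\to z$ with $\operatorname{Re}z>0$. Then, for every $C>0$,
\[
\sum_{k\le Cn}E\bigl(|\Delta_{n,k}(z_n)|;\,X_k\in B_n\bigr)\to0 .
\]
{\bf Proof.} Suppose first that $z_n=\theta>0$ for all $n$. Conditioning on $\G_{k-1}$ bounds the $k$th term by
\[
\frac{\varepsilon b}{n}+E\min\Bigl\{\frac bn,\;P\bigl(|\Delta_{n,k}(\theta)|>\varepsilon\mid\F_{k-1}\bigr)\Bigr\},
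\]
so the assertion follows from $(J)$. In general, by the Stone--Weierstrass theorem, there is a finite linear combination of the functions $e^{-\theta t}$, $\theta>0$, which is within $\varepsilon$ of $e^{-z_nt}$ for all $t\ge0$ and all large $n$. The error of this approximation contributes at most $2\varepsilon bC$ to the sum.\done

Now take a sequential uniform sample and finitely many disjoint sets $B_{n,j}$, each of the form $I_j/n$ or $1-I_j/n$, where $I_j\subset(0,\infty)$ is a fixed bounded interval. Let $N_{n,j}$ be the number of $k\le\nu_n$ with $V_k\in B_{n,j}$. Let $g$ be equal to $x_j\in[0,1]$ on $B_{n,j}$, and to $1$ elsewhere. Then $q=1-\beta/n$, where $\beta=\sum_j(1-x_j)|I_j|$.

Apply Lemma 2.1 with $c=1$ and $K=\lfloor Cn\rfloor$, and note that $q^{-K}$ is bounded in $n$. By Lemma 2.2, on letting $n\to\infty$ and then $C\to\infty$, we get
\[
E\Bigl(e^{-\lambda T_n}\prod_jx_j^{N_{n,j}}\Bigr)\to Ee^{-(\lambda+\beta)T}.
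\]
Thus $T_n$ and the counts converge jointly. Given $T$, the limiting counts are independent Poisson rv's with means $T|I_j|$. Since $\{Y_{r,n}>y\}$ is the event that fewer than $r$ observations fall in $(0,y/n]$, and similarly for $Y'_{r,n}$, it follows that
\[
\bigl(T_n,\,(Y_{j,n})_{j\le s},\,(Y'_{j,n})_{j\le s}\bigr)\wk\bigl(T,\,(\Gamma_j/T)_{j\le s},\,(\Gamma'_j/T)_{j\le s}\bigr). \tag{2.2}
\]
By (2.1), this gives $(iii)$ and $(iv)$ with the stated limits. For the independent sample, (2.2) holds without $(J)$, because every $\F_k$ may then be replaced by $\F_\infty$.

\head{Proof of the implications $(iii)\Rightarrow(J)$ and $(iv)\Rightarrow(J)$:} The next lemma allows us to build a separate sample for each $n$. Consider real statistics $\Xi_n(X)$ which are functions of $\nu_n,X_1,\dots,X_{\nu_n}$. Call them \emph{insensitive} if $\Xi_n(X^{(n)})-\Xi_n(\tilde X^{(n)})=o_p(1)$ whenever $X^{(n)}$ and $\tilde X^{(n)}$ are sequential samples from $F$ which differ only in their first $o(n)$ terms.

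For uniform samples, $Y_{r,n}$ and $T_nY_{r,n}$ are insensitive. Indeed, $Y_{r,n}$ is bounded in probability, and for each $y$ the probability that one of the first $o(n)$ terms is at most $y/n$ tends to zero.

\head{Lemma 2.3.} Assume $(ii)$. Let $\Xi_n$ be insensitive, and let $\Xi_n(X^0)$ have a limit law $\Lambda$. Suppose that for $n$ in an infinite set there are sequential samples $X^{(n)}$ such that, along this set, the law of $\Xi_n(X^{(n)})$ does not tend to $\Lambda$. Then there is one sequential sample $X$ for which $\Xi_n(X)$ does not converge in distribution.

\noindent{\bf Proof.} Thin the set so that these laws stay outside a neighbourhood of $\Lambda$. Put $m_0=0$. Choose recursively increasing integers $n_j$ from the set, and integers $m_j>m_{j-1}$, such that $n_j\ge jm_{j-1}$ and $P(\nu_{n_j}>m_j)\le1/j$. For $m_{j-1}<k\le m_j$ put $X_k=X^{(n_j)}_k$ if $j$ is odd, and $X_k=X^0_k$ if $j$ is even.

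The definition of a sequential sample is a separate requirement on each term, so $X$ is a sequential sample. By insensitivity, $\Xi_{n_j}(X)$ differs by $o_p(1)$ from $\Xi_{n_j}(X^{(n_j)})$ for odd $j$, and from $\Xi_{n_j}(X^0)$ for even $j$. So its law tends to $\Lambda$ along the even $j$, but not along the odd $j$.\done

Suppose that $(J)$ fails. Then there are $\theta,\varepsilon,C,\eta>0$, a sign $\omega\in\{-1,1\}$ and infinitely many $n$ for which
\[
\sum_{k\le Cn}E\min\{1/n,\pi_k\}\ge\eta,\qquad\text{where } \mathcal E_k=\{\omega\Delta_{n,k}(\theta)>\varepsilon\},\quad\pi_k=P(\mathcal E_k\mid\F_{k-1}).
\]
We consider only these $n$. Put
\[
\zeta_k=\frac{\I_{\mathcal E_k}-\pi_k}{\max\{1,n\pi_k\}}\quad(k\le Cn),\qquad \zeta_k=0\quad(k>Cn),\qquad R_n=\sum_k\zeta_k .
\]
The $\zeta_k$ are martingale differences, and $\zeta_k=0$ on $\{\nu_n<k\}$. They satisfy $-1/n\le\zeta_k\le1$ and $E(|\zeta_k|\mid\F_{k-1})\le2/n$. Expanding the square, we obtain
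\[
E\Bigl(\sum_k|\zeta_k|\Bigr)^2\le2C+8C^2. \tag{2.3}
\]
Furthermore,
\[
\omega E(R_ne^{-\theta T_n})=\sum_kE\bigl(\omega\zeta_k\Delta_{n,k}(\theta)\bigr)
=\sum_{k\le Cn}E\,\frac{\omega\Delta_{n,k}(\theta)\I_{\mathcal E_k}}{\max\{1,n\pi_k\}}\ge\varepsilon\eta .
\]
Pass to a subsequence along which $(T_n,R_n)\wk(T,R)$. By (2.3) the $R_n$ are uniformly integrable, so $E(Re^{-\theta T})\ne0$. Hence
\[
M(dt):=E(R;\,T\in dt)\ \text{ is a non-zero finite signed measure on }(0,\infty). \tag{2.4}
\]

Fix $u>0$ and $0\le\delta\le\min\{1,1/u\}$, and let $n>u$. Generate $V_k$ from $U_k$, by the quantile transformation, with the density
\[
1+\delta\zeta_k\bigl(n\I\{v\le u/n\}-u\bigr),\qquad0<v<1. \tag{2.5}
\]
The bounds on $\zeta_k$ show that this is a probability density. Since $E(\zeta_k\mid\G_{k-1})=0$, the conditional density of $V_k$ given $\G_{k-1}$ is $1$. So $(V_k)$ is a sequential uniform sample, and for $\delta=0$ it is the independent one. Given $\F_\infty$, however, $\nu_n$ is a constant and the $V_k$ are independent with the densities (2.5).

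Let $y(t)\equiv u$ if we are considering $Y_{r,n}$, and let $y(t)=1/t$ if we are considering $T_nY_{r,n}$. Put $p=y(T_n)/n\le1$. Then
\[
P(V_k\le p\mid\F_\infty)=p+\delta\gamma_n\zeta_k,\qquad\gamma_n=\min\{u,y(T_n)\}-up\in[0,u].
\]
The probability of fewer than $r$ successes in $\nu$ independent trials is affine in each success probability, and its mixed second derivatives lie in $[-1,1]$. When all the success probabilities equal $p$, each first derivative is $-\binom{\nu-1}{r-1}p^{r-1}(1-p)^{\nu-r}$. Write $P_\delta$ for probabilities computed with the sample (2.5). Taylor's formula and (2.3) give
\[
\begin{split}
&P_\delta\bigl(Y_{r,n}>y(T_n)\bigr)-P_0\bigl(Y_{r,n}>y(T_n)\bigr)\\
&\qquad=-\delta E\Bigl[R_n\gamma_n\binom{\nu_n-1}{r-1}p^{r-1}(1-p)^{\nu_n-r}\Bigr]+O(\delta^2),
\end{split} \tag{2.6}
\]
where the remainder is at most $\delta^2u^2(C+4C^2)$ in absolute value, for every $n$. By uniform integrability, the expectation in (2.6) tends to
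\[
A(u)=\int_0^\infty\min\{u,y(t)\}\,\frac{(ty(t))^{r-1}e^{-ty(t)}}{(r-1)!}\,M(dt).
\]
For the two choices of $y$, the number $(r-1)!\,A(u)$ equals, respectively,
\[
u^r\int_0^\infty t^{r-1}e^{-ut}M(dt)\qquad\text{and}\qquad e^{-1}\int_0^uM\bigl((0,1/v)\bigr)\,dv .
\]
By (2.4), neither expression vanishes for all $u>0$. For the first one this is the uniqueness theorem for Laplace transforms, and for the second it follows by differentiation.

Choose $u$ with $A(u)\ne0$, and then a small $\delta>0$. The difference (2.6) then stays away from zero. Under $P_0$, the limits $\Gamma_r/T$ and $\Gamma_r$ of $Y_{r,n}$ and $T_nY_{r,n}$ have continuous df's. So Lemma 2.3 applies, and it gives a sequential sample for which $Y_{r,n}$, respectively $T_nY_{r,n}$, has no limit law. By (2.1), the same is true of $Z_{r,n}$, respectively $Z^*_{r,n}$. This completes the proof of Theorem 2.1.\done

For the lower extremes, the counterpart of $(i)$ is
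\[
nF(c_nx+d_n)\to\rho(x)\quad\text{for all }x, \tag{$i'$}
\]
where $c_n>0$ and $1-e^{-\rho}$ is an extreme value df for minima. Put $Z'_{r,n}=(X_{r:\nu_n}-d_n)/c_n$.

\head{Corollary 2.1.} Assume $(ii)$. Under $(i')$, the condition $(J)$ is necessary and sufficient for the l-l pair $(Z'_{r,n},Z'_{s,n})$ to converge in every sequential sample from $F$. Under $(i)$ and $(i')$, the same holds for the l-u pair $(Z'_{r,n},Z_{s,n})$, for any $r,s\ge1$. The limits are
\[
\bigl(\rho^{-1}(\Gamma'_r/T),\rho^{-1}(\Gamma'_s/T)\bigr)\quad\text{and}\quad\bigl(\rho^{-1}(\Gamma'_r/T),\kappa^{-1}(\Gamma_s/T)\bigr).
\]
With random normalizing constants the same statements hold, with $T$ replaced by $1$ in the limits.

\noindent{\bf Proof.} As in (2.1), $Z'_{r,n}=\rho^{-1}(Y'_{r,n})+o_p(1)$, and random normalization replaces $Y'_{r,n}$ by $T_nY'_{r,n}$. Sufficiency follows from (2.2). The proof of necessity used one coordinate only, and it applies equally to the sample $(1-V_k)$.\done

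\head{Remark 2.3.} The lower and upper extremes share the same $T$. So the l-u limit df is a mixture of products. For non-degenerate $H$ it differs from the product of mixtures printed in Theorem 2.3 of Abd Elgawad et al.\ (2017).

\head{Remark 2.4.} Consider $m$-generalized order statistics with parameters $(m,k)$ such that $\ell=k/(m+1)$ is a positive integer. They are distributed as the $n$ smallest of $n+\ell-1$ observations from $1-(1-F)^{m+1}$. When they are realized in this way and the total number of observations is the stopping time, the above results apply to this df, with the upper rank $r$ replaced by $\ell+r-1$. We do not treat non-integer $\ell$.

\subsection{The class of limit df's}
We now drop $(J)$ and ask which limits can occur. By (2.1) and its lower analogue, it suffices to answer on the uniform scale. The limits of the normalized extremes are then the images under $\kappa^{-1}$ and $\rho^{-1}$.

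Call a law $\mu$ \emph{attainable} for the l-u pair $(Y_{1,n},Y'_{1,n})$, or for the u-u pair $(Y_{1,n},Y_{2,n})$, if it is the limit law of that pair for some filtration, some stopping times satisfying $(ii)$ and some sequential uniform sample. Such a law is carried by the set $\mathbb S$, where $\mathbb S=(0,\infty)^2$ in the l-u case and $\mathbb S=\{0<y_1\le y_2<\infty\}$ in the u-u case.

For a law $\mu$ on $\mathbb S$ and $a,b>0$, put $\bar\mu(a,b)=\mu(y_1>a,\,y_2>b)$ and
\[
W(a,b)=\begin{cases}
\dfrac{1-\bar\mu(a,b)}{a+b}&\text{in the l-u case},\\[3mm]
\dfrac{1-\bar\mu(a,b)}{b}+\dfrac{(b-a)(1-\bar\mu(b,b))}{b^2}&\text{in the u-u case, for }a\le b .
\end{cases}
\]
In the u-u case we set $W(a,b)=W(a,a)$ for $a>b$.

\head{Theorem 2.2.} In either case, a law $\mu$ on $\mathbb S$ is attainable if and only if
\[
W(a,b)-W(a',b)-W(a,b')+W(a',b')\ge0\qquad\text{for all }0<a<a',\ 0<b<b'. \tag{2.7}
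\]

The criterion is of the type found by Rost (1971) for the stopping distributions of a Markov process. The function $W$ describes the expected time spent in a quadrant before stopping. We give a direct proof, which also handles the start from infinity and the passage to finite samples.

\head{Proof of the necessity:} Define a rate $c(y)$ and a Markov kernel $K$ on $\mathbb S$ by
\begin{align*}
c(y)&=y_1+y_2,& c(y)Kf(y)&=\int_0^{y_1}f(v,y_2)\,dv+\int_0^{y_2}f(y_1,v)\,dv&&\text{(l-u)},\\
c(y)&=y_2,& c(y)Kf(y)&=\int_0^{y_2}f(v\wedge y_1,v\vee y_1)\,dv&&\text{(u-u)}.
\end{align*}
Put $\Lg f=c\,(Kf-f)$. Let $f_{a,b}=\I\{y_1>a,\,y_2>b\}$, and let $\mathcal D$ be the linear span of these functions. Then
\[
\Lg f_{a,b}=-(a+b)f_{a,b}\quad\text{(l-u)},\qquad \Lg f_{a,b}=-bf_{a,b}+(b-a)f_{b,b}\quad\text{(u-u, }a\le b). \tag{2.8}
\]
We use these formulas also at points with infinite coordinates. By (2.8), a measure $w$ which is finite on the quadrants satisfies $w(f_{a,b})=W(a,b)$ for all $a,b$ if and only if
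\[
\mu(f)-f(\infty,\infty)=w(\Lg f),\qquad f\in\mathcal D. \tag{2.9}
\]

Let $y^{(k)}$ be the pair under consideration, with the scaling factor $n$, computed from $V_1,\dots,V_k$. Thus $y^{(0)}=(\infty,\infty)$. For $f=f_{a,b}$ and $n>a+b$,
\[
E\bigl(f(y^{(k+1)})-f(y^{(k)})\mid\G_k\bigr)=n^{-1}\Lg f(y^{(k)}).
\]
Multiply by $\I\{\nu_n>k\}$, take expectations and sum over $k$. This is allowed because $\sum_kEf(y^{(k)})<\infty$. We obtain the identity (2.9) for this $f$, with $\mu$ replaced by the law of the stopped pair and with
\[
w=n^{-1}\sum_{k\ge0}P(\nu_n>k,\ y^{(k)}\in\cdot\,).
\]
This is a positive measure. So, for fixed $a,a',b,b'$ and large $n$, the law of the stopped pair satisfies (2.7). The inequality passes to the limit when $a,a',b,b'$ are continuity points of both marginals of $\mu$. It then holds everywhere by right continuity.

\head{Proof of the sufficiency:} The function $W$ is right continuous, and $W(a,b)\le2/(a\vee b)$. By (2.7) there is a measure $w$ on $\mathbb S$ with $w(f_{a,b})=W(a,b)$, and so (2.9) holds.

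We first move the starting point away from infinity. By (2.8), the semigroup of the jump process with generator $\Lg$ sends $f_{a,b}$ to
\[
e^{-t(a+b)}f_{a,b}\quad\text{(l-u)},\qquad e^{-tb}\bigl(f_{a,b}+t(b-a)f_{b,b}\bigr)\quad\text{(u-u, }a\le b).
\]
Let $\Rs_\lambda$ be its transition kernel over an independent exponential time $\tau$ of rate $\lambda$. It maps $\mathcal D$ into itself and commutes there with $\Lg$. Also $\Rs_\lambda f_{a,b}\le2\lambda(a\vee b)^{-1}f_{a,b}$. Finally, $\Rs_\lambda f(\infty,\infty)=\alpha_\lambda(f)$, where $\alpha_\lambda$ is the law of $(\Gamma_1,\Gamma'_1)/\tau$ in the l-u case and of $(\Gamma_1,\Gamma_2)/\tau$ in the u-u case.

Put $\mu_\lambda=\mu\Rs_\lambda$, $w_\lambda=w\Rs_\lambda$ and $m(dy)=c(y)w_\lambda(dy)$. Since $w_\lambda(f_{a,b})\le4\lambda(a\vee b)^{-2}$, the measure $m$ is finite on every quadrant. Applying (2.9) to $\Rs_\lambda f$, we get
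\[
\mu_\lambda+m=\alpha_\lambda+mK, \tag{2.10}
\]
first on the quadrants and hence as an identity of measures.

Let $h=dm/d(\mu_\lambda+m)\in[0,1]$. Run the chain with kernel $K$ and initial law $\alpha_\lambda$. At each visited state $y$, continue with probability $h(y)$ and stop otherwise. Let $\mu^*$ be the possibly defective law of the stopped state. Let $m^*$ be the expected occupation measure of the states from which the chain continues.

The measure $m^*$ is the increasing limit of $m_0=0$, $m_{j+1}=h\cdot(\alpha_\lambda+m_jK)$. By (2.10) and induction, $m^*\le m$. Consequently
\[
\mu^*=(1-h)\cdot(\alpha_\lambda+m^*K)\le\mu_\lambda,\qquad\mu^*+m^*=\alpha_\lambda+m^*K .
\]
Subtract the last identity from (2.10). For $f=f_{a,b}$ we have $Kf\le f$, and so
\[
(\mu_\lambda-\mu^*)(f)=(m-m^*)(Kf-f)\le0 .
\]
Hence $\mu^*=\mu_\lambda$. In particular, the chain stops after finitely many steps.

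Now take an i.i.d.\ uniform sample, and include $\tau$ and the required coin tosses in its filtration. Start at the time $k_n=\lceil n\tau\rceil+2$. Given $\tau$, the density of $y^{(k_n)}$ on $\mathbb S\cap\{c(y)<n\}$ is
\[
k_n(k_n-1)n^{-2}(1-c(y)/n)^{k_n-2}\to\tau^2e^{-\tau c(y)}.
\]
By Scheff\'e's theorem, the law of $(\tau,y^{(k_n)})$ converges in total variation, and the second marginal of the limit is $\alpha_\lambda$. The subsequent distinct states form a chain whose kernel is exactly $K$. Given this chain, the holding times are independent and geometric with parameters $c(y)/n$.

Apply the above rule to this chain, stopping at time $n^2$ at the latest. The stopped pair then has the limit law $\mu_\lambda$, and the stopping time divided by $n$ converges in distribution to a positive finite rv $T^{(\lambda)}$. As $\lambda\to\infty$ we have $\mu_\lambda\to\mu$ weakly. Comparison with samples of fixed size gives, for all $t,a>0$,
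\[
P(T^{(\lambda)}<t)\le\mu_\lambda(y_1\ge a)+ta,\qquad P(T^{(\lambda)}>t)\le\mu_\lambda(y_1\le a)+e^{-ta}.
\]
So $T^{(\lambda)}$ converges in distribution to a positive finite rv along some sequence $\lambda\to\infty$. Letting $\lambda$ run through this sequence sufficiently slowly with $n$, we obtain stopping times which satisfy $(ii)$ and give the limit $\mu$.\done

\subsection{Random sums}
Put $S_k=X_1+\dots+X_k$, and let $N$ be a standard normal rv independent of $T$.

\head{Theorem 2.3.} Assume $(ii)$, and let $F$ have mean $0$ and variance $1$. Then the following three conditions are equivalent:
\[
\frac1{\sqrt n}\sum_{k\le Cn}E|\Delta_{n,k}(\theta)|\to0\quad\text{for all }\theta,C>0, \tag{$D$}
\]
\[
S_{\nu_n}/\sqrt n\ \text{ converges in distribution for every sequential sample from }F, \tag{$v$}
\]
\[
S_{\nu_n}/\sqrt{\nu_n}\ \text{ converges in distribution for every sequential sample from }F. \tag{$vi$}
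\]
When they hold, the limits are $\sqrt T\,N$ and $N$, respectively.

\head{Proof of the implications $(D)\Rightarrow(v)$ and $(D)\Rightarrow(vi)$:} Use Lemma 2.1 with $g(x)=e^{itx/\sqrt n}$, $c=1$ and $K=\lfloor Cn\rfloor$. Then $z=z_n\to\theta=\lambda+t^2/2$, and $|q|^{-K}$ is bounded. By the orthogonality of martingale differences,
\[
\sum_kE|\Delta_{n,k}(z_n)-\Delta_{n,k}(\theta)|^2\le\sup_{x\ge0}|e^{-z_nx}-e^{-\theta x}|^2\to0 .
\]
Split $X_k$ at the level $L$ and use the Cauchy--Schwarz inequality. The sum in Lemma 2.1 is then at most
\[
\frac{|t|L}{\sqrt n}\sum_{k\le Cn}E|\Delta_{n,k}(\theta)|+|t|\sqrt{C\,E(X_1^2;\,|X_1|>L)}+o(1).
\]
Let $n$, $L$ and $C$ tend to infinity, in this order. We get $E\exp(-\lambda T_n+itS_{\nu_n}/\sqrt n)\to Ee^{-(\lambda+t^2/2)T}$. Hence $(T_n,S_{\nu_n}/\sqrt n)\wk(T,\sqrt T\,N)$, which gives both assertions. As before, for $X^0$ this holds without $(D)$.

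\head{Proof of the implications $(v)\Rightarrow(D)$ and $(vi)\Rightarrow(D)$:} Suppose that, for some $\theta,C,\eta>0$, the expression in $(D)$ is at least $2\eta$ for infinitely many $n$. Choose a continuity point $\tau\in(0,\eta^2)$ of $H$, and put $l=\lfloor\tau n\rfloor$. The terms with $k\le l$ contribute at most $\sqrt\tau<\eta$. Define
\[
\zeta_k=\tfrac12\bigl[\operatorname{sgn}\Delta_{n,k}(\theta)-E(\operatorname{sgn}\Delta_{n,k}(\theta)\mid\F_{k-1})\bigr]\qquad(l<k\le Cn),
\]
and $\zeta_k=0$ for the other $k$. Then $|\zeta_k|\le1$, and $\zeta_k=0$ on $\{\nu_n<k\}$. Put $R_n=n^{-1/2}\sum\zeta_k$ and $Q_n=n^{-1}\sum\zeta_k^2$. We have
\[
Q_n\le C,\qquad ER_n^2\le C,\qquad E(R_ne^{-\theta T_n})=n^{-1/2}\sum_kE\bigl(\zeta_k\Delta_{n,k}(\theta)\bigr)\ge\eta/2 .
\]
Pass to a subsequence along which $(T_n,R_n,Q_n)\wk(T,R,Q)$. Then $M(dz)=E(R;\,T\in dz)$ is a non-zero finite signed measure. It is carried by $(\tau,\infty)$, because $R_n=0$ on $\{T_n\le\tau\}$.

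Let $h(x)=\I\{x>0\}-(1-F(0))$, so that $\int h\,dF=0$ and $\beta:=\int xh\,dF>0$. Fix a real $a$ and $\delta\in[0,1]$. Put $X_k=F^{-1}(U_k)$ for $k\le l$, and let $B_n=S_l/\sqrt n$. For $k>l$, generate $X_k$ from $U_k$, by the quantile transformation, with the law
\[
\bigl(1+\delta\cos(aB_n)\,\zeta_k\,h(x)\bigr)\,dF(x).
\]
As with (2.5), this is a sequential sample from $F$, and it equals $X^0$ when $\delta=0$.

Given $\mathcal H=\F_\infty\vee\sigma(U_1,\dots,U_l)$, the $X_k$ with $k>l$ are independent. Their means are $\delta\beta\cos(aB_n)\zeta_k$, and their second moments are $1+\delta\cos(aB_n)\zeta_k\int x^2h\,dF$. Their laws are dominated by $2\,dF$, so the second order expansions of their characteristic functions hold uniformly. Since $n^{-1}\sum\zeta_k=o_p(1)$, on $\{T_n>\tau\}$ we get
\[
\begin{split}
E\bigl(e^{itS_{\nu_n}/\sqrt n}\mid\mathcal H\bigr)=\exp\Bigl\{&itB_n+it\delta\beta\cos(aB_n)R_n\\
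&-\tfrac{t^2}2\bigl(T_n-\tau-\delta^2\beta^2\cos^2(aB_n)Q_n\bigr)\Bigr\}+o_p(1),
\end{split} \tag{2.11}
\]
uniformly for bounded $t$. In particular, we may take $t=t(T_n)$, where $t(z)\equiv\sqrt{2\theta}$ in the case $(v)$ and $t(z)=z^{-1/2}$ in the case $(vi)$.

On $\{T_n\le\tau\}$ the sum $S_{\nu_n}$ does not depend on $\delta$. The expectation of (2.11) over $\{T_n>\tau\}$ tends to a limit $\chi(\delta)$. This limit is obtained by replacing $(T_n,R_n,Q_n,B_n)$ by $(T,R,Q,B)$, where $B$ is normal with mean $0$ and variance $\tau$ and is independent of $(T,R,Q)$. Using $E(\cos(aB)e^{itB})=e^{-\tau(a^2+t^2)/2}\cosh(a\tau t)$, we find
\[
\chi'(0)=i\beta e^{-\tau a^2/2}\int_\tau^\infty t(z)\cosh\bigl(a\tau t(z)\bigr)e^{-zt(z)^2/2}\,M(dz).
\]

In the case $(v)$ this is non-zero for $a=0$. In the case $(vi)$, suppose that it vanishes for all $a$. Expansion in powers of $a$ shows that $z^{-1/2}M(dz)$ annihilates every polynomial in the bounded variable $1/z$. This forces $M=0$, a contradiction.

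So in both cases there are $a$ and $\delta$ with $\chi(\delta)\ne\chi(0)$. Both normalized sums are insensitive, by Chebyshev's inequality. Lemma 2.3 now shows that $(v)$ and $(vi)$ fail.\done

\head{Theorem 2.4.} Assume $(ii)$. Suppose that $(S_n-ne_n)/\sigma_n$, with $\sigma_n>0$, converges to a non-degenerate stable law of index $\alpha<2$ with characteristic function $e^{-\psi(t)}$. Then $(S_{\nu_n}-\nu_ne_n)/\sigma_n$ converges in distribution for every sequential sample from $F$ if and only if $(J)$ holds. The limit then has the characteristic function $Ee^{-T\psi(t)}$.

\noindent{\bf Proof.} We use the following standard facts (Feller, 1971, Chapter XVII). We have $e_n/\sigma_n\to0$ and $nP(\pm X_1>x\sigma_n)\to c_\pm x^{-\alpha}$ for $x>0$, where $c_++c_->0$. Also, $n\sigma_n^{-2}E(X_1^2;\,|X_1|\le\varepsilon\sigma_n)$ tends to a constant multiple of $\varepsilon^{2-\alpha}$. Put $g_n(x)=e^{it(x-e_n)/\sigma_n}$ and $q_n=Eg_n(X_1)$, so that $-n\log q_n\to\psi(t)$.

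Assume $(J)$. Apply Lemma 2.1 with $K=\lfloor Cn\rfloor$ and $c=e^{-ite_n/\sigma_n}$, for which $|g_n(x)-c|\le\min\{2,|tx|/\sigma_n\}$. The contribution of the events $\{|X_k|>\varepsilon\sigma_n\}$ tends to zero by Lemma 2.2. By the Cauchy--Schwarz inequality, the rest has upper limit $O(\varepsilon^{1-\alpha/2})$. Letting $\varepsilon\to0$, then $C\to\infty$ and then $\lambda\to0$, we obtain the stated limit. For $X^0$ it holds without $(J)$.

Suppose that $(J)$ fails. After a change of sign we may assume that $c_+>0$. Take $X_k=F^{-1}(1-V_k)$, with $V_k$ as in (2.5) and $u=1$. Then $E(g_n(X_k)\mid\F_\infty)=q_n+\delta\gamma_n\zeta_k$, where now
\[
\gamma_n=\int_0^1g_n\bigl(F^{-1}(1-y/n)\bigr)\,dy-q_n\to\gamma(t):=\int_0^1\bigl(e^{it(c_+/y)^{1/\alpha}}-1\bigr)\,dy .
\]
For $t>0$ the real part of $\gamma(t)$ is negative. The factors $q_n+\delta\gamma_n\zeta_k$ lie in the unit disc. So Taylor's formula and (2.3) give, uniformly in $n$,
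\[
E\prod_{k\le\nu_n}g_n(X_k)-Eq_n^{\nu_n}=\delta\gamma_nE\bigl(R_nq_n^{\nu_n-1}\bigr)+O(\delta^2).
\]
The coefficient of $\delta$ tends to $\gamma(t)\int e^{-z\psi(t)}M(dz)$, with $M$ as in (2.4). The Laplace transform of $M$ is analytic in the right half-plane and is not identically zero. Hence it cannot vanish on the whole curve $\{\psi(t):t>0\}$. Choose $t$ accordingly, and then a small $\delta>0$. The statistics are insensitive because $q_n^{o(n)}\to1$, so Lemma 2.3 completes the proof.\done

\section{Illustrative examples}
In the following examples, $\F_k=\sigma(\xi_1,\dots,\xi_k)$ for an i.i.d.\ sequence $(\xi_k)$. The first two rules have the same limit $H(z)=1-e^{-z}$, so they show that $H$ does not decide whether $(J)$ holds. The first and the third show that neither of $(J)$ and $(D)$ implies the other.

\head{Example 3.1 (one observation beyond a control limit).} Let the $\xi_k$ be uniform, and let $\nu_n=\min\{k:\xi_k\le1/n\}$. This size is geometric with mean $n$. With $\varphi_n=Ee^{-\theta T_n}\to1/(1+\theta)$, we have
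\[
\Delta_{n,k}(\theta)=\I\{\nu_n\ge k\}\,e^{-\theta k/n}(1-\varphi_n)\bigl(\I\{\xi_k\le1/n\}-1/n\bigr).
\]
Since $E|\Delta_{n,k}(\theta)|\le2/n$, the condition $(D)$ holds. For $C=1$ and small $\varepsilon$, the sum in $(J)$ is eventually $n^{-1}\sum_{k\le n}P(\nu_n\ge k)\to1-e^{-1}$, so $(J)$ fails. Thus this rule preserves the central limit theorem in every sequential sample with finite variance, but it does not preserve the limit laws of the extremes.

For $V_k=\xi_k$, the l-u limit has $\bar\mu(a,b)=(1-a)^+/(1+b)$. This is not of the mixture form $Ee^{-(a+b)T}$ for any $T$. Here $W(a,b)=1/((a\vee1)+b)$, which satisfies (2.7).

\head{Example 3.2 (two consecutive observations beyond a warning limit).} Let the $\xi_k$ be uniform, $p=n^{-1/2}$ and $I_k=\I\{\xi_k\le p\}$, with $I_0=0$. Put $\nu_n=\min\{k:I_{k-1}=I_k=1\}$ and $z=e^{-\theta/n}$. Let $u_i$ be the generating function, at $z$, of the remaining time when the last indicator is $i$ and the rule has not stopped. Then $u_0=z((1-p)u_0+pu_1)$ and $u_1=z((1-p)u_0+p)$. Hence
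\[
u_0=\frac{z^2p^2}{(1-z)(1+zp)+z^2p^2}\to\frac1{1+\theta},\qquad0\le u_1-u_0\le p .
\]
So $T$ is again standard exponential. Moreover, $|\Delta_{n,k}(\theta)|\le(p+I_{k-1})|I_k-p|$. Therefore $E|\Delta_{n,k}(\theta)|\le4/n$, and the sum in $(J)$ is at most $Cp$ once $p<\varepsilon$. Both $(J)$ and $(D)$ hold.

However, $T_n$ does not converge in probability. Replacing finitely many $\xi_k$ by $1$ changes $\nu_n$ with probability tending to zero, so a limit in probability would be constant by Kolmogorov's zero-one law.

\head{Example 3.3 (exit time of a centred random walk).} Let the $\xi_k$ have mean $0$ and variance $1$. Put $x_k=(\xi_1+\dots+\xi_k)/\sqrt n$ and $\nu_n=\min\{k:|x_k|\ge1\}$. By Donsker's theorem, $(ii)$ holds with $T$ the exit time of Brownian motion from $(-1,1)$.

For $k\le\nu_n$ we have $E(e^{-\theta T_n}\mid\F_k)=e^{-\theta k/n}u_n(x_k)$, where $u_n(x)$ is the Laplace transform at $\theta$ of the scaled exit time from the starting point $x$. Donsker's theorem, applied with convergent starting points, shows that $u_n$ converges uniformly to the uniformly continuous function
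\[
u(x)=\cosh\bigl(\sqrt{2\theta}\,(|x|\wedge1)\bigr)\big/\cosh\sqrt{2\theta}.
\]
So there is $c>0$ such that, for large $n$, the inequality $|\Delta_{n,k}(\theta)|>\varepsilon$ implies $|\xi_k|>c\sqrt n$. The last event has conditional probability $o(1/n)$, and hence $(J)$ holds. For $X_k=\xi_k$ we have $|S_{\nu_n}|/\sqrt n\to1$ in probability, so $(D)$ fails by Theorem 2.3. This rule preserves the limit laws of the extremes, but not the central limit theorem.

\head{Example 3.4 (midrange of the standard normal distribution).} Here $\kappa(x)=e^{-x}$, $\rho(x)=e^x$, $c_n=a_n$ and $d_n=-b_n$. Under $(ii)$,
\[
(X_{1:\nu_n}+X_{\nu_n:\nu_n})/a_n=\log(Y'_{1,n}/Y_{1,n})+o_p(1).
\]
If $(J)$ holds, as in Examples 3.2 and 3.3, then (2.2) gives the logistic limit df $(1+e^{-v})^{-1}$ for every sequential sample and every $H$. Under the rule of Example 3.1, with $X_k=F^{-1}(1-\xi_k)$, the limit df is instead
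\[
\int_0^1\Bigl(1-\frac1{1+ye^v}\Bigr)dy=1-e^{-v}\log(1+e^v).
\]
Its value at $v=0$ is $1-\log2\approx0.31$, compared with $1/2$ for the logistic df.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.

Aldous, D. J. (1978). Weak convergence of randomly indexed sequences of random variables. \emph{Math. Proc. Cambridge Philos. Soc.} 83, 117--126.

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

Barakat, H. M. (1997). Asymptotic properties of bivariate random extremes. \emph{J. Statist. Plann. Inference} 61, 203--217.

Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} 15, 399--403.

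Basrak, B. and \v{S}poljari\'c, D. (2015). Extremes of random variables observed in renewal times. \emph{Statist. Probab. Lett.} 97, 216--221.

Berman, S. M. (1962). Limiting distribution of the maximum term in sequences of dependent random variables. \emph{Ann. Math. Statist.} 33, 894--908.

Blum, J. R., Hanson, D. L. and Rosenblatt, J. I. (1963). On the central limit theorem for the sum of a random number of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 1, 389--393.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Durrett, R. T. and Resnick, S. I. (1977). Weak convergence with random indices. \emph{Stochastic Process. Appl.} 5, 213--220.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Galambos, J. (1987). \emph{The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger.

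Kasahara, Y. and Watanabe, S. (1986). Limit theorems for point processes and their functionals. \emph{J. Math. Soc. Japan} 38, 543--574.

Krajka, A. and Rychlik, Z. (1993). Necessary and sufficient conditions for weak convergence of random sums of independent random variables. \emph{Comment. Math. Univ. Carolin.} 34, 465--482.

R\'enyi, A. (1960). On the central limit theorem for the sum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} 11, 97--102.

Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1--16.

Silvestrov, D. S. and Teugels, J. L. (1998). Limit theorems for extremes with random sample size. \emph{Adv. in Appl. Probab.} 30, 777--806.

Silvestrov, D. S. and Teugels, J. L. (2004). Limit theorems for mixed max-sum processes with renewal stopping. \emph{Ann. Appl. Probab.} 14, 1838--1868.
\par\endgroup
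\end{document}
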